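# A short proof of the minimax rate of the nearest neighbor rule in general finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised classification, the label $Y$ of a point $X\in\mathbb R^d$ has to be predicted from $n$ labelled examples. Gadat, Klein and Marteau studied the case where the density of $X$ may approach zero or have unbounded support. Under smoothness, margin, minimal mass and tail assumptions, they identified the minimax excess risk $n^{-(1+\alpha)/(2+\alpha+d)}$ and reached it, up to a logarithmic factor, with a sliced nearest neighbor rule. We give a short and self-contained proof. The upper bound follows from one pointwise inequality, integrated without decomposing the space. The lower bound uses step functions on a product set. The argument removes the logarithm and also covers rules that do not know the density. It shows that the power of the logarithm in the original statement must be corrected when $\alpha(d-2)>d^2$.

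## 1. Introduction

The goal of binary classification is to predict a label $Y\in\{0,1\}$ from an observation $X\in\mathbb R^d$, using $n$ independent copies of $(X,Y)$. One of the oldest methods lets the $k$ observations closest to $X$ vote [CH67, Sto77, DGL96]. Its accuracy depends on the smoothness of $\eta(x)=\mathbb E[Y\mid X=x]$, on the margin exponent $\alpha$ and on the density $\mu$ of $X$.

When $\mu$ is not bounded away from zero, the voters may be far from $X$. Gadat, Klein and Marteau [GKM14] introduced a minimal mass assumption and a tail assumption to handle this situation. Their main result, formed by their Theorems 4.2 and 4.4, is that the minimax rate is then
$$n^{-\frac{1+\alpha}{2+\alpha+d}},$$
and that a nearest neighbor rule attains it up to a logarithm. The same rate appears in [AT07] for compactly supported densities. The existing analyses of the rule can be sorted into three groups.

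- *Decompositions of the space.* The proof in [GKM14] bounds the bias of the regression estimate, peels the margin dyadically, and sums over dyadic slices of the density with a tolerance tuned to each slice. The closest later work is that of Zhao and Lai [ZL19]. They obtain rates without logarithms under second order smoothness by treating four regions separately. Their adaptive rule needs an additional assumption on $\mu$. See also [CBS20] for local choices of $k$.
- *Smoothness relative to the marginal law.* Chaudhuri and Dasgupta [CD14] and Döring, Györfi and Walk [DGW18] modify the Lipschitz condition so that $\eta$ is flat where $\mu$ is small. This excludes the laws responsible for the rate above.
- *Pointwise deviation bounds.* Puchkin and Spokoiny [PS20] and Reeve and Kabán [RK19] reach the rate with adaptive procedures, up to logarithmic factors.

This paper gives a shorter proof of the result of [GKM14], in three parts.

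**One inequality for the excess risk.** For a number of neighbors $k(x)$, let $\rho(x)$ be the larger of $k(x)^{-1/2}$ and $(k(x)/(n\mu(x)))^{1/d}$, truncated at $1$. We prove that
$$\text{excess risk}\ \lesssim\ r^{1+\alpha}+\mathbb E\,(\rho(X)-r)_+\qquad\text{for every }r>0 .$$
The reason is that the loss at $x$ is at most of order $\rho\,e^{-c|\eta(x)-1/2|/\rho}$, which is a nondecreasing and $1$-Lipschitz function of $\rho$. This observation separates the margin from the tail. It replaces the peeling, the sum over slices and the four regions.

**Upper bounds.** The tail assumption bounds the last expectation by the integral of a power. This one integral treats the sliced rule of [GKM14], with or without its logarithm, and two rules that do not use $\mu$.

**Lower bounds.** We place the usual hypercube of alternatives on a product set. The regression functions are step functions, and the minimal mass assumption reduces to a count of intervals on the line.

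Several ingredients are borrowed. An error of the rule requires either a ball with too few observations or an atypical vote: this dichotomy is from [CD14]. Adapting the ball to the query point is in the spirit of [BDFM19], and the scale $\rho$ appears in [PS20, Theorem 3.2]. The optimality of a constant $k$ for sufficiently light tails can be read, for second order smoothness, in [ZL19, Theorems 1 and 2]. The lower bound is a reduced form of the construction of [AT07], which rests on the methods of Assouad and Le Cam (see [Tsy09]). The only external result used in the proofs is Hoeffding's inequality.

Section 2 presents the setting and the basic inequality. Section 3 deals with densities bounded from below, and Section 4 with general densities. Appendix A contains the whole proof of the main result, and Appendix B proves the complements. We do not revisit the discriminant analysis model or the weakened minimal mass assumption of [GKM14].

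We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that depends only on $d$ and on the constants in the assumptions, and $a\sim b$ when $a\lesssim b\lesssim a$. The closed Euclidean ball is $B(x,\delta)$; another norm would only change constants. Lebesgue measure is denoted by $|\cdot|$, and $n\ge2$ throughout.

## 2. Statistical setting and nearest neighbor rules

### 2.1. The classification problem

The sample $(X_i,Y_i)_{1\le i\le n}$ is i.i.d. with the law of $(X,Y)$. The variable $X$ has density $\mu$, and $\Omega=\{\mu>0\}$. The Bayes classifier is $\Phi^*=\mathbf 1_{\{\eta>1/2\}}$. For a classifier $\Phi_n$ built from the sample, set
$$\Delta(x)=|\eta(x)-\tfrac12|,\qquad \pi(x)=\mathbb P\big(\Phi_n(x)\ne\Phi^*(x)\big).$$
Disagreeing with $\Phi^*$ at $x$ raises the conditional probability of error by $2\Delta(x)$. The excess risk is therefore
$$\mathcal E(\Phi_n):=\mathbb P(\Phi_n(X)\ne Y)-\mathbb P(\Phi^*(X)\ne Y)=2\,\mathbb E[\Delta(X)\pi(X)].\tag{2.1}$$

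### 2.2. Nearest neighbor rules

The rule $\Phi_{n,k}$ predicts $1$ at $x$ when more than half of the $k(x)$ sample points closest to $x$ have label $1$, and predicts $0$ otherwise. Ties in distance are broken by index. We write $N(x,\delta)$ for the number of sample points in $B(x,\delta)$.

We consider two kinds of $k$, each with its *resolution* $\rho$. For a deterministic measurable $k:\Omega\to\{1,\dots,n\}$, let
$$\rho(x)=1\wedge\max\Big\{k(x)^{-1/2},\ \Big(\frac{k(x)}{n\mu(x)}\Big)^{1/d}\Big\}.\tag{2.2}$$
For $k(x)=1\vee N(x,\delta)$ with a fixed $\delta>0$, which is essentially the classical moving window rule [DGL96], let
$$\rho(x)=1\wedge\max\big\{(n\mu(x)\delta^d)^{-1/2},\ \delta\big\}.\tag{2.3}$$

### 2.3. Smoothness, margin and minimal mass

The assumptions are those of [GKM14]. Their constants are positive and, as in the proofs given there, are held fixed over the class of laws.

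**Assumption A1** (Smoothness). *For all $x,z\in\Omega$, $|\eta(x)-\eta(z)|\le L\|x-z\|$.*

**Assumption A2** (Margin). *For all $t>0$, $\mathbb P(0<\Delta(X)<t)\le C_0t^\alpha$.*

**Assumption A3** (Minimal mass). *For all $x\in\Omega$ and $0<\delta\le\delta_0$, $\mathbb P(X\in B(x,\delta))\ge\kappa\mu(x)\delta^d$.*

All our upper bounds come from the next proposition, which is proved in Section A.3.

**Proposition 2.1.** *Assume A1–A3. For either kind of $k$ and every $r>0$,*
$$\mathcal E(\Phi_{n,k})\lesssim r^{1+\alpha}+\mathbb E\,(\rho(X)-r)_+ .$$

## 3. Densities bounded from below

As a first application we recover [GKM14, Theorem 3.1].

**Theorem 3.1.** *Assume A1–A3 and $\mu\ge\mu_->0$ on $\Omega$. With $k=\lfloor n^{2/(2+d)}\rfloor$,*
$$\mathcal E(\Phi_{n,k})\lesssim n^{-\frac{1+\alpha}{2+d}}.$$

*Proof.* Take $r=\sup_\Omega\rho\lesssim n^{-1/(2+d)}$ in Proposition 2.1. ∎

## 4. General densities

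### 4.1. The tail condition

Let $0<t_0\le1$, and let $\psi$ be positive and increasing on $(0,t_0)$ with $\psi(0+)=0$.

**Assumption A4** (Tail). *For all $0<t<t_0$, $\mathbb P(\mu(X)<t)\le\psi(t)$.*

We denote by $\mathcal F_\psi$ the class of laws satisfying A1–A4. The main result concerns $\psi=\mathrm{Id}$, in which case
$$\mathbb P(\mu(X)<t)\le t/t_0\qquad\text{for all }t>0.\tag{4.1}$$

The upper bounds hold for all values of the constants. As in [GKM14], the lower bounds need $\kappa$ to be small enough, since no law satisfies A3 when $\kappa>|B(0,1)|$. We use the threshold
$$\kappa_0=(16D)^{-d},\qquad D=\sqrt d\vee\delta_0 .$$

### 4.2. Failure of uniform consistency

Neither A3 nor A4 can be dropped. This is the conclusion of [GKM14, Theorem 4.1], whose numerical constant we do not try to match.

**Theorem 4.1.** *Let $\kappa\le\kappa_0$. There is $c>0$ such that, for every $n$ and every classifier $\Phi_n$:*

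*i) some law satisfying A1, A2 and A3 has $\mathcal E(\Phi_n)\ge c$;*

*ii) some law satisfying A1, A2 and A4 has $\mathcal E(\Phi_n)\ge c$.*

### 4.3. Minimax rates

From now on, let
$$\epsilon=n^{-\frac1{2+\alpha+d}},\qquad v(x)=\mu(x)/\epsilon^\alpha,\qquad\text{so that}\quad n\mu(x)=v(x)\,\epsilon^{-(2+d)}.\tag{4.2}$$

#### 4.3.1. Lower bound

**Theorem 4.2.** *If $\kappa\le\kappa_0$, then*
$$\inf_{\Phi_n}\ \sup_{\mathcal F_{\mathrm{Id}}}\ \mathcal E(\Phi_n)\gtrsim\epsilon^{1+\alpha}.$$
*This remains true for classifiers that know $\mu$.*

#### 4.3.2. Upper bounds for nearest neighbor rules

Let $1\le\ell\le n\epsilon^2$ and $k_0=\lfloor\ell\epsilon^{-2}\rfloor$. The *sliced rule* uses $k(x)=k_0$ when $v(x)>1$, and
$$k(x)=1\vee\big\lfloor k_0\,2^{-2j/(2+d)}\big\rfloor\qquad\text{when }2^{-j-1}<v(x)\le2^{-j},\quad j\ge0.$$
The rule of [GKM14] corresponds to $\ell=\log n$, which is admissible for large $n$. The endpoints of the slices do not matter, because the upper bound only uses
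$$k(x)\sim1\vee\Big(\ell\epsilon^{-2}\,(1\wedge v(x))^{2/(2+d)}\Big).\tag{4.3}$$

**Theorem 4.3.** *The following bounds hold uniformly over $\mathcal F_{\mathrm{Id}}$.*

*i) The sliced rule satisfies*
$$\mathcal E(\Phi_{n,k})\lesssim\epsilon^{1+\alpha}\ell^{\beta},\qquad\text{where }\beta=\frac{1+\alpha}{\alpha+d}\text{ if }d\ge2\text{ and }\beta=\frac32\text{ if }d=1 .$$
*In particular, $\ell=1$ gives $\mathcal E(\Phi_{n,k})\lesssim\epsilon^{1+\alpha}$.*

*ii) With $k(x)=1\vee N(x,\epsilon)$, we have $\mathcal E(\Phi_{n,k})\lesssim\epsilon^{1+\alpha}$.*

*iii) With the constant $k=\lfloor\epsilon^{-2}\rfloor$, we have $\mathcal E(\Phi_{n,k})\lesssim\epsilon^{1+\alpha}$ if $d\ge2$, and $\mathcal E(\Phi_{n,k})\lesssim\epsilon^{1+\alpha}\log n$ if $d=1$.*

The sliced rule depends on $\mu$, but the rule in ii) does not. For $\kappa\le\kappa_0$, Theorems 4.2 and 4.3 therefore give the exact minimax rate for all $d\ge1$ and $\alpha>0$:
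$$\inf_{\Phi_n}\ \sup_{\mathcal F_{\mathrm{Id}}}\ \mathcal E(\Phi_n)\ \sim\ n^{-\frac{1+\alpha}{2+\alpha+d}}.$$

For $\ell=\log n$, the bound stated in [GKM14, Theorem 4.4] is $\epsilon^{1+\alpha}(\log n)^{1/2+1/d}$. Now $\beta\le\frac12+\frac1d$ exactly when $\alpha(d-2)\le d^2$, so item i) implies that bound in this range. Outside this range the stated power is too small, because $\beta$ cannot be improved.

**Proposition 4.1.** *Let $d\ge2$ and $\kappa\le\kappa_0$. For large $n$, the sliced rule with $\ell=\log n$ satisfies*
$$\sup_{\mathcal F_{\mathrm{Id}}}\mathcal E(\Phi_{n,k})\gtrsim\epsilon^{1+\alpha}(\log n)^\beta .$$

#### 4.3.3. Other tails

**Theorem 4.4.** *The following statements hold for large $n$.*

*i) Let $\kappa\le\kappa_0$ and let $h_n$ solve $n^{-1}=h_n^{2+d}\psi^{-1}(h_n^\alpha)$. If $nh_n^{2+\alpha}\to\infty$, then*
$$\inf_{\Phi_n}\sup_{\mathcal F_\psi}\mathcal E(\Phi_n)\gtrsim h_n^{1+\alpha}.$$

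*ii) Let $\nu_n$ solve $n^{-1}=\nu_n^{2+d}\psi^{-1}(\nu_n^{1+\alpha})$. With $k=\lfloor\nu_n^{-2}\rfloor$,*
$$\sup_{\mathcal F_\psi}\mathcal E(\Phi_{n,k})\lesssim\nu_n^{1+\alpha}.$$

This corresponds to [GKM14, Theorems 4.3 and 4.5]. The growth condition in i) holds whenever $\alpha\le d$ or $\liminf_{t\to0}\psi(t)/t>0$. It is not stated in [GKM14], but the construction there has about $nh_n^{2+\alpha}$ cells and needs a condition of this kind as well.

## Appendix A. Proof of the main result

### A.1. Proof of the lower bound

#### A.1.1. A family of laws

Let $c_1=\min\{L,2^{-d-1}\}$ and $c_2=\min\{1/2,\,C_0(c_1/2)^\alpha\}$. Given an integer $q\ge1$ and $h\in(0,1]$, put $\gamma=c_1h$, $\omega=c_2h^\alpha$ and
$$T=\bigcup_{i=1}^q\big((2i-1)h,\,2ih\big),\qquad G=T^d,\qquad H=(-\tfrac12,0)^d .$$
The set $G$ consists of $q^d$ cubes $Q_j$ of side $h$.

Let $X$ be uniform on $G$ with probability $\omega$, and uniform on $H$ otherwise. Its density equals $a=\omega/(qh)^d$ on $G$ and is at least $1$ on $H$. For $\sigma\in\{-1,1\}^{q^d}$, set
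$$\eta_\sigma=\tfrac12(1+\sigma_j\gamma)\ \text{ on }Q_j,\qquad\eta_\sigma=\tfrac12\ \text{ on }H.$$

**Smoothness and margin.** The sets $Q_j$ and $H$ are at mutual distance at least $h$, and the values of $\eta_\sigma$ differ by at most $\gamma\le Lh$. This gives A1. The only nonzero value of $\Delta$ is $\gamma/2$, taken with probability $\omega\le C_0(\gamma/2)^\alpha$. This gives A2.

**Minimal mass.** For $y\in T$ and $0<r\le qh$, we claim that
$$|T\cap(y-r,y+r)|\ge r/4.\tag{A.1}$$
If $r\le2h$, the interval of $T$ containing $y$ contributes at least $r\wedge h\ge r/2$. Otherwise, one of $(y-r,y)$ and $(y,y+r)$ lies in $(0,2qh)$. It contains $\lfloor r/(2h)\rfloor\ge r/(4h)$ disjoint intervals of length $2h$, each of which meets $T$ in measure $h$. This proves (A.1).

The same bound holds for $(-\frac12,0)$ in place of $T$ when $r\le1$. Hence, if $qh\ge1$, the cube $x+(-r,r)^d$ has mass at least $\mu(x)(r/4)^d$ for all $x\in\Omega$ and $r\le1$. For $\delta\le\delta_0$ and $r=\delta/D\le1$, this cube lies in $B(x,\delta)$. So A3 holds for $\kappa\le\kappa_0$ whenever $qh\ge1$.

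**Risk.** Suppose that
$$n\omega h^2\le(2q)^d.\tag{A.2}$$
The mass $w=\omega q^{-d}$ of one cube then satisfies $nw\gamma^2\le2^dc_1^2\le1/4$.

Fix a classifier, a point $x\in Q_j$, and all signs except $\sigma_j$. Let $f_\pm$ be the density of the sample, and $\pi_\pm(x)$ the value of $\pi(x)$, when $\sigma_j=\pm1$. The Bayes labels at $x$ are opposite in the two cases. Together with the Cauchy–Schwarz inequality, this gives
$$\pi_+(x)+\pi_-(x)\ge\int f_+\wedge f_-\ge\frac12\Big(\int\sqrt{f_+f_-}\Big)^2=\frac12\Big(1-w+w\sqrt{1-\gamma^2}\Big)^{2n}\ge\frac{1-2nw\gamma^2}2\ge\frac14 .$$
The average of $\pi(x)$ over $\sigma$ is thus at least $1/8$ for every $x\in G$. By (2.1), some $\sigma$ has
$$\mathcal E(\Phi_n)\ge\frac{\gamma\omega}8=\frac{c_1c_2}8\,h^{1+\alpha}.\tag{A.3}$$

#### A.1.2. Proof of Theorem 4.2

If $h=1/q$, then A3 holds and $a=\omega$. Hence $\mathbb P(\mu(X)<t)=\omega\mathbf 1_{\{t>\omega\}}\le t$ for $t\le1$, and the family lies in $\mathcal F_{\mathrm{Id}}$.

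Take $q=\lceil1/\epsilon\rceil$. Then $n\le q^{2+\alpha+d}$, which gives (A.2). Since $h\ge\epsilon/2$, the bound follows from (A.3). All the laws of the family share the same $\mu$, so knowing it does not help. ∎

### A.2. Proof of the upper bounds (Theorem 4.3)

We first check that each of the three rules satisfies
$$\rho\le M\epsilon\max\{1,\ \ell^{1/d}v^{-1/p}\}\tag{A.4}$$
for a constant $M\ge1$ and a suitable $p$, with the convention $\ell=1$ in ii) and iii).

Inserting (4.2) into (2.3) gives (A.4) with $p=2$ in ii). Inserting it into (2.2) gives (A.4) with $p=d$ in iii). For the sliced rule, (4.3) gives
$$\rho\lesssim\epsilon\max\{1,\ell^{1/d}v^{-1/d}\}\quad\text{if }v\ge1,\qquad\rho\lesssim\epsilon\,\ell^{1/d}v^{-1/(2+d)}\quad\text{if }v<1.$$
The second bound also covers the case where the maximum in (4.3) equals $1$, since then $\epsilon v^{-1/(2+d)}\ge1\ge\rho$. So (A.4) holds in i) for every $p\in[d,d+2]$, and we take $p=d\vee\frac32$.

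Now let $r=M\epsilon\,\ell^{\,p/(d(\alpha+p))}$. For $t\ge r$, (A.4) shows that $\rho>t$ implies
$$\mu<\epsilon^\alpha\big(M\epsilon\ell^{1/d}/t\big)^p\le r^{\alpha+p}t^{-p}.$$
If $p>1$, it follows from (4.1) that
$$\mathbb E(\rho(X)-r)_+=\int_r^\infty\mathbb P(\rho(X)>t)\,dt\le\frac{r^{\alpha+p}}{t_0}\int_r^\infty\frac{dt}{t^p}\lesssim r^{1+\alpha}.$$
Proposition 2.1 then yields $\mathcal E(\Phi_{n,k})\lesssim r^{1+\alpha}\lesssim\epsilon^{1+\alpha}\ell^\beta$.

The value $p=1$ occurs only in iii) with $d=1$. Since $\rho\le1$, the integral stops at $t=1$ and costs a factor of at most $\log(1/\epsilon)\le\log n$. ∎

### A.3. Proof of the basic inequality (Proposition 2.1)

Let $b=\min\{1,\delta_0,1/(2L)\}$ and $c=\min\{1,\kappa b^d\}/8$. Fix $x\in\Omega$ with $\Delta(x)>0$, omit the argument $x$, and put $s=\Delta/\rho$.

**Pointwise bound.** We show that
$$\pi\lesssim e^{-2cs}.\tag{A.5}$$
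Since $\pi\le1$, we may assume $s\ge1/b\ge1$. Then $\rho\le b\Delta<1$, so the truncation in (2.2) and (2.3) is inactive.

Hoeffding's inequality [Hoe63] states that the mean of $k$ independent $[0,1]$-valued variables falls $t$ or more below its expectation with probability at most $e^{-2kt^2}$. Condition on $X_1,\dots,X_n$, and suppose that the $k$ voters lie in $B(x,b\Delta)$. Their labels are independent, and by A1 each equals $\Phi^*(x)$ with probability at least $(1+\Delta)/2$. An error requires that at most half of them do so. Its conditional probability is therefore at most $e^{-k\Delta^2/2}$.

We also use that a binomial variable $N$ with $n$ trials satisfies, for $0\le\lambda\le1$,
$$\mathbb Ee^{-\lambda N}=\Big(1-(1-e^{-\lambda})\frac{\mathbb EN}n\Big)^n\le e^{-\lambda\mathbb EN/2}.$$

- If $k$ is deterministic, let $N=N(x,b\Delta)$. By (2.2) and A3, we have $k\Delta^2\ge s^2$ and $\mathbb EN\ge\kappa n\mu(b\Delta)^d\ge\kappa b^dks^d$. Hence
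$$\pi\le e^{-k\Delta^2/2}+\mathbb P(N<k)\le e^{-s^2/2}+\mathbb Ee^{1-N/k}\le e^{-s^2/2}+e^{1-\kappa b^ds^d/2}.$$
- If $k=1\vee N$ with $N=N(x,\delta)$, then $\delta\le\rho\le b\Delta\le\delta_0$. By A3 and (2.3), $\mathbb EN\ge\kappa\rho^{-2}$. The conditional bound $e^{-N\Delta^2/2}$ is trivially valid when $N=0$ too, so
$$\pi\le\mathbb Ee^{-N\Delta^2/2}\le e^{-\kappa s^2/4}.$$

As $s\ge1$, both estimates imply (A.5).

**Integration.** The map $t\mapsto te^{-c\Delta/t}$ has derivative $(1+y)e^{-y}\in[0,1]$, where $y=c\Delta/t$. Using (A.5) and $se^{-cs}\le1/c$, we obtain
$$\Delta\pi\ \lesssim\ \rho\,e^{-c\Delta/\rho}\ \le\ re^{-c\Delta/r}+(\rho-r)_+ .$$
It remains to integrate this bound over $\{\Delta>0\}$ in (2.1), and to note that A2 gives
$$\mathbb E\big[e^{-c\Delta(X)/r}\mathbf 1_{\{\Delta(X)>0\}}\big]=\int_0^\infty e^{-y}\,\mathbb P\big(0<\Delta(X)<ry/c\big)\,dy\le C_0\,\Gamma(1+\alpha)\,(r/c)^\alpha.\qquad∎$$

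## Appendix B. Proofs of the complements

### B.1. Proof of Theorem 4.1

Take $h=1$ and $q=n$ in Section A.1.1. Then A1–A3 and (A.2) hold, so (A.3) gives i) with $c=c_1c_2/8$.

For ii), shrink each $Q_j$ about its center until its volume equals its mass $w$. This affects neither A1, nor A2, nor the proof of (A.3). The density is now at least $1$ on $\Omega$, so A4 holds. ∎

### B.2. Proof of Theorem 4.4

*i)* Take $h=h_n$, $a_n=\psi^{-1}(h^\alpha)$ and $q=\lfloor(n\omega h^2)^{1/d}\rfloor$. Both $h$ and $a_n$ tend to $0$. For large $n$ we have $q\ge1$, so $q^d\le n\omega h^2\le(2q)^d$. This gives (A.2) and $a_n\le a\le2^da_n\le1$.

For $t<t_0$, the probability $\mathbb P(\mu(X)<t)$ vanishes if $t\le a$. Otherwise it equals $\omega\le\psi(a_n)\le\psi(t)$. Thus A4 holds.

For A3, it suffices that $x+(-r,r)^d$ has mass at least $\mu(x)(r/16)^d$ for $r\le1$. The only case not covered in Section A.1.1 is $x\in G$ with $r>qh$. If $r\le4qh$, apply (A.1) to $r/4$. If $r>4qh$, the cube contains $(-r/2,0)^d\subset H$, where the density is at least $1\ge\mu(x)$. The conclusion now follows from (A.3).

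*ii)* Let $a=\psi^{-1}(\nu_n^{1+\alpha})$. By (2.2), $\rho\le M\nu_n$ on $\{\mu\ge a\}$ for a constant $M$. Hence
$$\mathbb E(\rho(X)-M\nu_n)_+\le\mathbb P(\mu(X)<a)\le\nu_n^{1+\alpha}.$$
Apply Proposition 2.1 with $r=M\nu_n$. ∎

### B.3. Proof of Proposition 4.1

Use the family of Section A.1.1 with uniformly random signs and
$$q=\Big\lceil\big(2(6\sqrt d)^d\,n/k_0\big)^{1/(\alpha+d)}\Big\rceil,\qquad h=1/q\sim\epsilon\,(\log n)^{1/(\alpha+d)}.$$
It lies in $\mathcal F_{\mathrm{Id}}$ by Section A.1.2. For large $n$, the density $\omega=c_2h^\alpha$ on $G$ exceeds $\epsilon^\alpha$, so the rule uses $k_0$ neighbors on $G$.

Fix $x\in Q_j$ with first coordinate larger than $1$. Such points make up at least half of $G$. Let $Q_{j'}$ be a cube of $G$ obtained by translating $Q_j$ by $\pm2h$ along the first axis. The ball $B(x,3\sqrt d\,h)$ contains both cubes and, for large $n$, misses $H$. The number $N$ of sample points in this ball has mean at most $n\omega(6\sqrt d\,h)^d\le k_0/2$. By Markov's inequality and independence, the event
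$$E=\{N\le k_0,\ \sigma_j\ne\sigma_{j'}\}$$
has probability at least $1/4$.

Now exchange $\sigma_j$ and $\sigma_{j'}$, and translate the sample points of each of the two cubes into the other, keeping their labels. This operation preserves the joint law of the signs and the sample, and it preserves $E$. On $E$, every sample point of the ball votes, so the prediction at $x$ is unchanged while the Bayes label is reversed.

The rule therefore disagrees with $\Phi^*(x)$ with probability at least $\mathbb P(E)/2\ge1/8$. By (2.1), some $\sigma$ has
$$\mathcal E(\Phi_{n,k})\ge\frac{\gamma\omega}{16}\gtrsim\epsilon^{1+\alpha}(\log n)^{\frac{1+\alpha}{\alpha+d}}.\qquad∎$$
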